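# On Balanced Games without a Lower Bound: Summable Weights and the Nikodym Property

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study transferable utility games with arbitrarily many players, where allocations are bounded additive set functions and the coalition function may be unbounded in both directions. We call a game summably balanced if the Bondareva-Shapley inequality holds for every countable balanced collection whose weights, and weighted values, are absolutely summable. We prove that a game on a σ-field has a non-empty core if and only if it is summably balanced.

The fields on which this holds for all games are exactly those with the Nikodym property. Every other field carries a game whose core is empty but becomes non-empty after any increase of the value of the grand coalition. It also carries a game whose core is non-empty and has no extreme point.

Finally, we characterize the systems of feasible coalitions on which summable balancedness decides non-emptiness of the core for all games with restricted cooperation.

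**Keywords:** TU games with infinitely many players, unbounded games, core, balancedness, Nikodym property, restricted cooperation

*2020 Mathematics Subject Classification:* 91A12, 91A07, 28A33. *JEL Classification:* C71

## 1 Introduction

The Bondareva-Shapley Theorem (Bondareva, 1963; Shapley, 1967; Faigle, 1989) explains every empty core of a finite transferable utility (TU) game in the same way. The players can divide their time among coalitions so that everybody is fully occupied and the total yield exceeds the value of the grand coalition.

Schmeidler (1967) and Kannai (1969) carried the theorem over to non-negative games with infinitely many players, with bounded additive set functions as allocations. Bartl and Pintér (2023) proved it for games that are bounded below, and Cornet and Pintér (2026) gave another proof. Bartl and Pintér also found a balanced game with an empty core on the field of finite and cofinite sets of integers. For games bounded below they noted a "limiting" property: if the core becomes non-empty after every increase of the value of the grand coalition, then it was non-empty already.

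For arbitrary games, Bartl and Pintér (2024) and Cornet and Pintér (2027) characterized non-emptiness of several kinds of core through the closure of a cone. These conditions are fully general, but they depart from the classical one in two respects. The balancing equation holds only in the limit, and the weight of the grand coalition may be negative.

We ask on which fields of coalitions the limiting property holds for *all* games, and whether a balancedness condition of the classical kind then lies behind it. Such a condition should have non-negative weights and an exact balancing equation.

We show that the limiting property holds for all games exactly on the fields with the Nikodym property, a class that includes every σ-field. On these fields it suffices to admit countably many coalitions with summable weights. The Bondareva-Shapley Theorem then needs no boundedness or regularity assumption on the game (Theorems 3 and 4). On the remaining fields, no condition of the form "the value of the grand coalition is at least some function of the other values" can work (Corollary 8). The same property of the field decides whether every non-empty core has an extreme point.

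Under restricted cooperation, Bartl and Pintér (2023) characterize non-emptiness for games bounded below by the existence of a suitable extension of the game to a field. Our condition involves only the feasible coalitions, and we determine the set systems on which it works for all games (Theorem 10). One of them consists of the Borel coalitions of a fixed measure in the unit interval. If that measure is irrational, ordinary balancedness is satisfied by every game, whereas summable balancedness still decides whether the core is empty (Theorem 11).

Sections 2 and 3 contain the definitions and the results for fields. Section 4 collects the tools, and Section 5 gives the proofs and some consequences. Section 6 treats restricted cooperation.

## 2 Preliminaries of unbounded TU games

Let $N$ be a non-empty set of players. Let $\mathcal A'$ be a collection of subsets of $N$, the *feasible coalitions*, with $\emptyset,N\in\mathcal A'$, and let $\mathcal A$ be the field it generates. Cooperation is *unrestricted* if $\mathcal A'=\mathcal A$. A *game* is any function $v\colon\mathcal A'\to\mathbb R$ with $v(\emptyset)=0$.

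We write $\operatorname{ba}(\mathcal A)$ for the space of bounded additive set functions on $\mathcal A$, and $\delta_x$ for the Dirac measure at $x\in N$. The *core* of $v$ is
$$
\operatorname{ba-core}(v)=\{\mu\in\operatorname{ba}(\mathcal A):\ \mu(N)=v(N),\ \ \mu(S)\ge v(S)\text{ for all }S\in\mathcal A'\}.
$$
For $\varepsilon>0$, the game $v_\varepsilon$ is obtained from $v$ by replacing $v(N)$ with $v(N)+\varepsilon$.

## 3 The Bondareva-Shapley Theorem with summable weights

A *weight system* is a family $\lambda=(\lambda_S)_{S\in\mathcal A'}$ of non-negative numbers with $\sum_S\lambda_S<\infty$. Its support is countable, and the series
$$
f_\lambda=\sum_S\lambda_S\chi_S
$$
of characteristic functions converges uniformly. We call $\lambda$ *finite* if its support is finite, and *balancing* if $f_\lambda=\chi_N$. A game is *balanced* if
$$
\sum_S\lambda_Sv(S)\le v(N)\tag{1}
$$
for every finite balancing $\lambda$. The known result is the following.

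**Theorem 1 (Bartl and Pintér, 2023).** *A game on a field that is bounded below has a non-empty core if and only if it is balanced.*

We call $v$ *summably balanced* if (1) holds for every balancing weight system with $\sum_S\lambda_S|v(S)|<\infty$.

*Remark 2.* Countable balanced collections appear in Bartl and Pintér (2024, Remark 21), with pointwise convergence and no summability requirement. It is shown there that the resulting condition does not guarantee a countably additive core allocation. Without summability, the condition is not even necessary for the core considered here. Indeed, let $-v$ be the zero-one measure of a free ultrafilter on $\mathbb N$. Then $v$ belongs to its own core, yet the singletons with unit weights violate (1).

**Theorem 3.** *Let $v$ be any game on a σ-field. Then $\operatorname{ba-core}(v)\ne\emptyset$ if and only if $v$ is summably balanced.*

A set $M\subseteq\operatorname{ba}(\mathcal A)$ is *setwise bounded* if $\sup_{\mu\in M}|\mu(S)|<\infty$ for each $S\in\mathcal A$. The field $\mathcal A$ has the *Nikodym property* if every setwise bounded set is bounded in the total variation norm.

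By the Nikodym Boundedness Theorem, every σ-field has this property (Diestel and Uhl, 1977, Theorem I.3.1). So do some other fields, such as the Jordan measurable subsets of $[0,1]$ (Schachermayer, 1982). Theorem 3 is therefore a case of our main result.

**Theorem 4.** *For a field $\mathcal A$ the following statements are equivalent.*

*(a) $\mathcal A$ has the Nikodym property.*

*(b) A game on $\mathcal A$ has a non-empty core if and only if it is summably balanced.*

*(c) For every game $v$ on $\mathcal A$, if $\operatorname{ba-core}(v_\varepsilon)\neq\emptyset$ for all $\varepsilon>0$, then $\operatorname{ba-core}(v)\ne\emptyset$.*

*(d) The core of every game on $\mathcal A$ is weak\* compact.*

*(e) Every non-empty core of a game on $\mathcal A$ has an extreme point.*

## 4 Several notions and tools

Let $B(\mathcal A)$ be the closure of the span of $\{\chi_S:S\in\mathcal A\}$ in the supremum norm. Its dual is $\operatorname{ba}(\mathcal A)$ with the total variation norm (Dunford and Schwartz, 1958, Theorem IV.5.1), and "weak\*" refers to this duality. We write $\mu(f)$ for the pairing and $|\mu|$ for the variation of $\mu$. Recall that
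$$
\sup_S|\mu(S)|\le\|\mu\|\le2\sup_S|\mu(S)|.
$$
Since $f_\lambda$ converges uniformly,
$$
\sum_S\lambda_S\mu(S)=\mu(N)\qquad\text{for all }\mu\in\operatorname{ba}(\mathcal A)\text{ and all balancing }\lambda.\tag{2}
$$
Hence a game with a non-empty core is always summably balanced.

To treat fields and restricted cooperation together, we introduce a one-sided form of the Nikodym property. For $w\colon\mathcal A'\to[1,\infty)$ put
$$
M_w=\{\mu\in\operatorname{ba}(\mathcal A):\ \mu(N)=0,\ \ \mu(S)\ge-w(S)\text{ for all }S\in\mathcal A'\}.
$$
These are the transfers that cost each feasible coalition $S$ at most $w(S)$. We call $\mathcal A'$ *almost Nikodym* if for every such $w$ there are a finite set $\mathcal F\subseteq\mathcal A'\setminus\{\emptyset,N\}$ and a number $K>0$ such that
$$
|\mu(f)|\le K\|f\|\qquad\text{for all }\mu\in M_w\text{ and }f\in\operatorname{span}\{\chi_S:S\in\mathcal A'\setminus\mathcal F\}.\tag{3}
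$$
On a field, every $\mu\in M_w$ satisfies $-w(S)\le\mu(S)\le w(N\setminus S)$. A field with the Nikodym property is thus almost Nikodym, with $\mathcal F=\emptyset$.

To deal with $\mathcal F$ we use the following case of the error bound of Hoffman (1952). If $L$ is a linear map from $\mathbb R^d$ into a normed space, then there is a constant $H$ such that for every $t\ge0$ some $t'\ge0$ satisfies $Lt'=0$ and $\|t-t'\|_1\le H\|Lt\|$.

Now suppose that $\mathcal A$ lacks the Nikodym property. Fix a setwise bounded set $M$ that is not norm bounded, and put $b(S)=\sup_{\mu\in M}|\mu(S)|$. Call $W\in\mathcal A$ *wild* if $b$ is unbounded on the members of $\mathcal A$ contained in $W$. Then $N$ is wild. Since $b$ is subadditive on disjoint sets, whenever a wild set is split into two members of $\mathcal A$, one of them is wild.

**Lemma 5.** *Let $W$ be wild. There are pairwise disjoint non-empty sets $S_1,S_2,\dots\in\mathcal A$ contained in $W$, elements $\nu_1,\nu_2,\dots\in\operatorname{ba}(\mathcal A)$, and a function $d\colon\mathcal A\to[0,\infty)$ such that, for all $i\neq j$ and $S\in\mathcal A$,*
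$$
\nu_i(S_i)=1,\quad \nu_i(S_j)=\nu_i(N)=0,\quad \nu_i(S)=\nu_i(S\cap W),\quad |\nu_i(S)|\le4^{-i}d(S).
$$

*Proof.* We begin as in the usual proof of Nikodym's theorem. Given a wild $U$ and a number $r$, choose $T\subseteq U$ with $b(T)>r+b(U)$. Then $b(U\setminus T)>r$ as well. One of $T$ and $U\setminus T$ is wild. We continue inside it and set the other aside. Starting from $W$, this yields disjoint sets $S_0,S_1,\dots\subseteq W$ and $\mu_i\in M$ with $|\mu_i(S_i)|\ge4^i$.

For $i\geq1$ put $\rho_i(S)=\mu_i(S\cap W)/\mu_i(S_i)$. Then $\rho_i(S_i)=1$ and $|\rho_i(S)|\le4^{-i}b(S\cap W)$. Thus $\rho_i(S_j)\to0$ as $i\to\infty$. Also $\rho_i(S_j)\to0$ as $j\to\infty$, because $\rho_i$ is bounded. Passing to a subsequence and renumbering, which preserves the estimate for $\rho_i$, we may assume that
$$
|\rho_i(S_j)|\le8^{-\max(i,j)}\qquad\text{for distinct }i,j\ge1.
$$
Hence $\sum_{j\ge1,\,j\ne i}|\rho_i(S_j)|\le i8^{-i}\le4^{-i}$. Pick $x_j\in S_j$ and set
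$$
\rho_i'=\rho_i-\sum_{j\ge1,\,j\ne i}\rho_i(S_j)\delta_{x_j},\qquad \nu_i=\rho_i'-\rho_i'(N)\delta_{x_0}.
$$
All the requirements hold with $d(S)=b(S\cap W)+b(W)+2$. ∎

## 5 Proof of Theorem 4

We first prove that summable balancedness is sufficient. A separation argument due to Fan (1968), also used by Cornet and Pintér (2027), gives weights that violate (1) and nearly balance. We then remove the error exactly, at a small cost in value. For this we use the successive approximation from the open mapping theorem. On a σ-field, this step is a weighted form of a surjectivity theorem of Seever (1968); see Diestel and Uhl (1977, Section I.3).

**Proposition 6.** *If $\mathcal A'$ is almost Nikodym, then every summably balanced game on $\mathcal A'$ has a non-empty core.*

*Proof.* Subtracting $v(N)\delta_x$ from $v$ translates the core and, by (2), preserves summable balancedness. So assume $v(N)=0$.

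Put $w=1+|v|$ and $|\lambda|_w=\sum_S\lambda_Sw(S)$. Take $\mathcal F$ and $K$ as in (3), and let $Y\subseteq B(\mathcal A)$ be the closure of the span appearing there. Then $\chi_N\in Y$, and (3) extends to $Y$.

*Step 1: rounding.* Let $\lambda^n$ be finite weight systems with $\operatorname{dist}(f_{\lambda^n},Y)\to0$. The class of $f_{\lambda^n}$ in $B(\mathcal A)/Y$ is a linear function of $(\lambda^n_S)_{S\in\mathcal F}$. By Hoffman's bound, we can change these finitely many weights by amounts tending to zero, keeping them non-negative, so that $f_{\lambda^n}\in Y$. Nothing needs to be done if $\mathcal F=\emptyset$.

*Step 2: every $y\in Y$ equals $f_\lambda+c\chi_N$ for some $c\in\mathbb R$ and some weight system with $|\lambda|_w\le4K\|y\|$.* Consider the convex set
$$
C=\{f_\lambda+c\chi_N:\ \lambda\text{ finite},\ |\lambda|_w\le1,\ c\in\mathbb R\},
$$
which contains $0$. Let $y\in Y$ with $\|y\|\le1/K$. If $y\notin\overline C$, there is $\mu\in\operatorname{ba}(\mathcal A)$ with $\mu(y)<-1\le\inf_C\mu$. The second inequality gives $\mu\in M_w$, so the first contradicts (3). Hence $y\in\overline C$.

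By Step 1 and scaling, for each $y\in Y$ there are a finite $\lambda$ and a number $c$ such that $g=f_\lambda+c\chi_N$ satisfies
$$
g\in Y,\qquad\|y-g\|\le\tfrac12\|y\|,\qquad|\lambda|_w\le2K\|y\|.
$$
Apply this to the remainder $y-g\in Y$, and continue indefinitely. The weight systems obtained add up to a weight system $\lambda$ with $|\lambda|_w\le4K\|y\|$. The remainders tend to zero, so $y-f_\lambda$ is a uniform limit of constants and is itself constant.

*Step 3.* Suppose the core is empty, and consider the convex cone
$$
\Gamma=\Big\{\Big(f_\lambda+c\chi_N,\ \sum_S\lambda_Sv(S)\Big):\ \lambda\text{ finite},\ c\in\mathbb R\Big\}\subseteq B(\mathcal A)\times\mathbb R .
$$
Then $(0,1)\in\overline\Gamma$. Otherwise separation would give $\mu$ and $a<0$ with $\mu(f)+at\ge0$ for all $(f,t)\in\Gamma$, and $\mu/|a|$ would be in the core.

So there are finite $\lambda^n$ and numbers $c_n$ with
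$$
g_n=f_{\lambda^n}+c_n\chi_N\to0,\qquad\sum_S\lambda^n_Sv(S)\to1 .
$$
By Step 1 we may assume $g_n\in Y$. By Step 2, $-g_n=f_{\kappa^n}+c'_n\chi_N$ for weight systems $\kappa^n$ with $|\kappa^n|_w\to0$.

For large $n$, the weight system $\lambda=\lambda^n+\kappa^n$ therefore satisfies $|\lambda|_w<\infty$, $\sum_S\lambda_Sv(S)>0$ and $f_\lambda=c\chi_N$ for some $c$. Some non-empty coalition has positive weight, so $c>0$. Thus $\lambda/c$ is balancing and violates (1). ∎

*Proof of Theorem 4.* **(a)⇒(b).** This follows from (2) and Proposition 6.

**(b)⇒(c).** Applying (2) to an element of $\operatorname{ba-core}(v_\varepsilon)$ bounds the left side of (1) by $v(N)+\varepsilon$. As $\varepsilon$ is arbitrary, $v$ is summably balanced.

**(c)⇒(a).** Suppose (a) fails. We adapt the harmonic series in Example 5 of Bartl and Pintér (2023). Apply Lemma 5 with $W=N$, pick $x\in S_1$, and put
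$$
\mu_k=\frac1k\,\delta_x+\sum_{i=2}^k\frac1i\,\nu_i\quad(k\ge1),\qquad v(S)=\inf_k\mu_k(S).
$$
Since $v(S)\ge-d(S)$, this is a game, and $v(N)=\inf_k1/k=0$. For $k\ge1/\varepsilon$ we have
$$
\mu_k+(\varepsilon-1/k)\delta_x\in\operatorname{ba-core}(v_\varepsilon).
$$

On the other hand, $v(N\setminus S_1)=0$. For $i\ge2$, the number $\mu_k(S_1\cup S_i)$ equals $1/k$ if $k<i$ and $1/k+1/i$ otherwise, so $v(S_1\cup S_i)\ge1/i$. Any $\mu\in\operatorname{ba-core}(v)$ would satisfy $\mu(S_1)\le0$, hence $\mu(S_i)\ge1/i$ for all $i\ge2$. This is impossible for a bounded $\mu$, so (c) fails.

**(a)⇒(d)⇒(e).** The core is weak\* closed. It is setwise bounded, because its elements satisfy $v(S)\le\mu(S)\le v(N)-v(N\setminus S)$. Apply (a), Alaoglu's Theorem, and then the Krein-Milman Theorem.

**(e)⇒(a).** Suppose (a) fails. Call $G\in\mathcal A$ *large* if it contains infinitely many members of $\mathcal A$. A large set contains a disjoint sequence of non-empty members, and a set that is not large is a finite union of atoms.

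*Case 1: no large set has a wild complement.* For each $S$, one of $S$ and $N\setminus S$ is wild. Hence exactly one of them is a finite union of atoms; let $-v(S)$ be the number of these atoms. There are infinitely many atoms, since $\mathcal A$ is infinite.

The core consists of the $\mu\in\operatorname{ba}(\mathcal A)$ with $\mu(N)=0$ and $|\mu(A)|\le1$ for every atom $A$, so it contains $0$. Each such $\mu$ is bounded, so there are two atoms on which its absolute value is at most $1/2$. For points $x,y$ in these atoms, both $\mu\pm\frac12(\delta_x-\delta_y)$ lie in the core. Thus no point of the core is extreme.

*Case 2: some large $G$ has a wild complement $W$.* We construct transfers $\theta_1,\theta_2,\dots$ and a game in which every core allocation can be moved in both directions along some $\theta_j$.

Apply Lemma 5 to $W$. Choose pairwise disjoint *cells* $P_{jk},Q_{jk},R_{jk}$, for $j\ge1$ and $k\ge0$, as follows.

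- If $k\le j$, each of the three cells is one of the sets $S_i$ with $i\ge j$. For such a cell $C=S_i$ put $\nu_C=\nu_i$.
- If $k>j$, each of the three cells is a non-empty member of $\mathcal A$ contained in $G$. For such a cell $C$ let $\nu_C$ be the Dirac measure at a marked point of $C$.

Thus $\nu_C(C)=1$, and $\nu_C(C')=0$ for every other cell $C'$. Define
$$
\theta_{jk}=2^{-k}\big(\nu_{P_{jk}}-\tfrac12\nu_{Q_{jk}}-\tfrac12\nu_{R_{jk}}\big),\qquad
\beta_j=\sum_{k\le j}\theta_{jk},\qquad\gamma_j=\sum_{k>j}\theta_{jk},\qquad\theta_j=\beta_j+\gamma_j.
$$
All of these belong to $\operatorname{ba}(\mathcal A)$ and vanish at $N$. Moreover,
$$
|\beta_j(S)|\le2\cdot4^{-j}d(S),\qquad|\gamma_j(S)|\le2^{-j}.
$$
Let $\pi(S)$ be the sum of those $j$ for which $|\beta_j(S)|>2^{-j}$. It is finite and depends only on $S\cap W$. Consider the game
$$
v(S)=-\pi(S)-\sum_j|\theta_j(S)|.
$$
We have $v(N)=0$ and $v(S)=v(N\setminus S)\le0$. So the core contains $0$, and every core allocation vanishes on the sets of value zero.

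Fix $\mu$ in the core and put $a_j=\mu(P_{j0})$. On each of the sets
$$
P_{jk}\cup Q_{jk}\cup R_{jk},\qquad P_{j,k+1}\cup Q_{jk},\qquad P_{j,k+1}\cup R_{jk},
$$
every $\theta_i$ vanishes, every $\beta_i$ with $i\neq j$ vanishes, and $\beta_j$ equals $0$ or $-2^{-j-1}$. These sets therefore have value zero. It follows that $\mu(P_{jk})=2^{-k}a_j$ and $\mu(Q_{jk})=\mu(R_{jk})=-2^{-k-1}a_j$.

A subset of a cell in $G$ that misses the marked point also has value zero. Consequently,
$$
\mu(E)=a_j\theta_j(E)\quad\text{if }E\in\mathcal A\text{ lies in }P_{jk},\ Q_{jk}\text{ or }R_{jk}\text{ with }k>j.\tag{4}
$$

Since $\sum_j|a_j|\le\|\mu\|$, we can fix $j>\|\mu\|$ with $|a_j|\le\frac12$. We claim that
$$
\mu(S)\ge v(S)+\tfrac12|\theta_j(S)|\qquad\text{for all }S\in\mathcal A.\tag{5}
$$
If $|\beta_j(S)|>2^{-j}$, then $v(S)+|\theta_j(S)|\le-j<\mu(S)$, and (5) holds.

Suppose instead that $|\beta_j(S)|\le2^{-j}$. For $n>j$ let $E_n$ be the union of the cells $P_{jk},Q_{jk},R_{jk}$ with $j<k\le n$. For these $k$ we have $\gamma_j(P_{jk})=2^{-k}$ and $\gamma_j(Q_{jk}\cup R_{jk})=-2^{-k}$. Binary expansion therefore gives a union of cells $D_n\subseteq E_n$ with $|\beta_j(S)+\gamma_j(D_n)|\le2^{-n}$.

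Put $T_n=(S\setminus E_n)\cup D_n$. As $|\gamma_j(S\setminus E_n)|\le2^{-n}$, we have $\theta_j(T_n)\to0$. Passing from $S$ to $T_n$ changes neither $\pi$ nor any $\theta_i$ with $i\ne j$, so $v(T_n)\to v(S)+|\theta_j(S)|$. By (4),
$$
\mu(S)=\mu(T_n)+a_j\big(\theta_j(S)-\theta_j(T_n)\big)\ge v(T_n)-\tfrac12|\theta_j(S)|-\tfrac12|\theta_j(T_n)|.
$$
Letting $n\to\infty$ proves (5).

By (5), both $\mu\pm\frac12\theta_j$ lie in the core. Since $\theta_j\ne0$, the allocation $\mu$ is not extreme, and (e) fails. ∎

Infinite weight systems cannot be dispensed with in Theorem 3. The following observation is made for the finite-cofinite field by Cornet and Pintér (2026).

*Example 7.* In any infinite field, take disjoint non-empty sets $S_1,S_2,\dots$. Extend $\chi_{S_n}\mapsto n$ to a linear functional on the simple functions. The corresponding game is additive, hence balanced. Its core is empty because the game is unbounded above.

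Theorem 4 also shows that, where summable balancedness fails to decide non-emptiness, no other family of weak lower bounds on $v(N)$ can replace it.

**Corollary 8.** *A field $\mathcal A$ has the Nikodym property if and only if there is a function $\Phi$, taking values in $[-\infty,\infty]$ and depending only on the values $v(S)$ with $S\neq N$, such that for every game on $\mathcal A$*
$$
\operatorname{ba-core}(v)\ne\emptyset\iff v(N)\ge\Phi(v).
$$
*In that case one can take $\Phi(v)=\sup\sum_S\lambda_Sv(S)$, over the balancing $\lambda$ with $\lambda_N=0$ and $\sum_S\lambda_S|v(S)|<\infty$.*

*Proof.* The existence of $\Phi$ implies (c). Conversely, assume (b). Inequality (1) is trivial if $\lambda_N=1$. If $\lambda_N<1$, it is equivalent to the inequality obtained by deleting $N$ and dividing the other weights by $1-\lambda_N$. ∎

*Remark 9.* Cornet and Pintér (2027, Lemma 6) also consider a weaker variant of their condition, with non-negative weights. For the supremum norm, it says that $z\le v(N)$ whenever finite weight systems satisfy $f_{\lambda^n}\to\chi_N$ and $\sum_S\lambda^n_Sv(S)\to z$. This variant implies summable balancedness, by taking partial sums, and it holds whenever every $v_\varepsilon$ has a non-empty core. By Theorem 4, it characterizes non-emptiness for all games on a field exactly when the field has the Nikodym property.

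## 6 Games with restricted cooperation

We now assume only that $\emptyset,N\in\mathcal A'$. The hypothesis of Proposition 6 turns out to be necessary.

**Theorem 10.** *The following statements are equivalent.*

*(a) $\mathcal A'$ is almost Nikodym.*

*(b) A game on $\mathcal A'$ has a non-empty core if and only if it is summably balanced.*

A finite system is almost Nikodym, with $\mathcal F=\mathcal A'\setminus\{\emptyset,N\}$. So the theorem includes the finite case of Faigle (1989).

*Proof.* By (2) and Proposition 6, only (b)⇒(a) remains. Write $t^-=\max(-t,0)$. We use the following observation twice.

(∗) Let $\rho_n\in\operatorname{ba}(\mathcal A)$ satisfy $\rho_n(N)=0$, and put $h(S)=\sum_n\rho_n(S)^-$. Let $v$ be a game with $v(N)=0$ such that, on $\mathcal A'$, $h\le|v|+L$ for some constant $L$ and $v\le\sum_n\rho_n$. Then $v$ is summably balanced.

Indeed, let $\lambda$ be balancing with $\sum_S\lambda_S|v(S)|<\infty$. The negative terms of the double series $\sum_S\sum_n\lambda_S\rho_n(S)$ have a finite sum. We may therefore interchange the summations, and the total is $0$ by (2).

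Assume (b), fix $w$, and put $u(S)=\sup_{\mu\in M_w}\mu(S)\in[0,\infty]$ for $S\in\mathcal A'$.

*Step 1: $u$ is bounded outside a finite set.* Suppose not. For $n=1,2,\dots$, first choose $c_n\in(0,2^{-n}]$ with $c_nw(T_k)\le2^{-n}$ for all $k<n$. Then choose a new coalition $T_n$ and $\rho_n\in c_nM_w$ with
$$
\rho_n(T_n)\ge n+2\Big(1+\sum_{k<n}\|\rho_k\|\Big).
$$
The function $h$ in (∗) satisfies $h\le w$ and $h(T_n)\le1+\sum_{k<n}\|\rho_k\|$. Hence
$$
\sum_k\rho_k(T_n)\ge\rho_n(T_n)-h(T_n)\ge n+h(T_n).
$$
Put $v(T_n)=n+h(T_n)$, and $v=-h$ on all other coalitions. Then $v(\emptyset)=v(N)=0$, and $v$ is summably balanced by (∗). It is unbounded above, so its core is empty. This contradicts (b).

Thus $\mathcal F=\{S:u(S)=\infty\}$ is finite, and $u\le K$ on $\mathcal B=\mathcal A'\setminus\mathcal F$ for some $K>0$. Note that $\emptyset,N\in\mathcal B$.

*Step 2: each $T\in\mathcal B\setminus\{\emptyset,N\}$ has positive weight in a balancing system supported in $\mathcal B$, and $|\mu(T)|\le K(K+1)$ for all $\mu\in M_w$.* Consider the game with $v(T)=K+1$, $v(\emptyset)=v(N)=0$, and $v=-w$ elsewhere. Its core is contained in $M_w$, and so is empty because $u(T)\le K$. By (b), some balancing $\lambda$ satisfies
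$$
\sum_{S\ne\emptyset,N,T}\lambda_Sw(S)<(K+1)\lambda_T .
$$
In particular, $\lambda_T>0$. For $\mu\in M_w$ and any $S'\in\mathcal A'$, (2) gives $\lambda_{S'}\mu(S')\le\sum_S\lambda_Sw(S)<\infty$. So $\lambda$ is supported in $\mathcal B$. Using (2) again, together with $w\ge1$, we get
$$
-\lambda_T\mu(T)=\sum_{S\ne\emptyset,N,T}\lambda_S\mu(S)\le K(K+1)\lambda_T .
$$
Together with $\mu(T)\le K$, this gives the bound.

*Step 3: (3) holds for this $\mathcal F$ and some constant.* Let $X=\operatorname{span}\{\chi_S:S\in\mathcal B\}$. By Step 2, $s(f)=\sup_{\mu\in M_w}|\mu(f)|$ is finite for each $f\in X$. Suppose that $s$ is unbounded on the unit ball of $X$.

For $n=1,2,\dots$, first choose $c_n\in(0,2^{-n}]$ with $c_ns(f_k)\le2^{-n}$ for all $k<n$. Then choose $f_n\in X$ and $\rho_n\in c_nM_w$ with
$$
\|f_n\|\le1,\qquad|\rho_n(f_n)|\ge n+1+\sum_{k<n}\|\rho_k\|.
$$
By Step 2, the series $m=\sum_n\rho_n$ converges uniformly on $\mathcal B$. It defines a linear functional on $X$ with $|m(f_n)|\ge n$.

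Put $v=m$ on $\mathcal B$ and $v=-w$ on $\mathcal F$. Then $v\le\sum_n\rho_n$, and the function $h$ in (∗) is bounded. By (∗) and (b), there is $\mu\in\operatorname{ba-core}(v)$.

For $T$ and $\lambda$ as in Step 2, (2) and uniform convergence give
$$
\sum_{S\in\mathcal B}\lambda_S\big(\mu(S)-m(S)\big)=0.
$$
All terms are non-negative, so $\mu(T)=m(T)$. Hence $\mu=m$ on $X$, and $\|\mu\|\ge n$ for all $n$, a contradiction. ∎

We close with a system on which finite weight systems can be useless even for non-negative bounded games. Coalitions of a prescribed size were studied in atomless economies by Schmeidler (1972) and Vind (1972).

**Theorem 11.** *Let $N=[0,1)$, let $\ell$ be Lebesgue measure, and let $0<\alpha<1$. Let $\mathcal A'$ consist of $\emptyset$, $N$ and the Borel sets of measure $\alpha$. Then a game on $\mathcal A'$ has a non-empty core if and only if it is summably balanced. If $\alpha$ is irrational, every game on $\mathcal A'$ is balanced.*

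*Proof.* Every Borel set of measure at most $\min(\alpha,1-\alpha)$ is a difference of two feasible coalitions, so $\mathcal A$ is the Borel σ-field. All subsets of $N$ below are Borel.

*Step 1: an averaging argument.* For $\mu\in\operatorname{ba}(\mathcal A)$, a set $E$ and $p\in[0,1]$, we claim that
$$
\text{some }S\subseteq E\text{ satisfies }\ell(S)=p\,\ell(E)\text{ and }\mu(S)\le p\,\mu(E).\tag{6}
$$
Take an increasing family $(E_t)_{0\le t\le1}$ with $E_0=\emptyset$, $E_1=E$ and $\ell(E_t)=t\,\ell(E)$. The function $F(t)=\mu(E_t)$ has bounded variation. Extend it by $F(t+1)=F(t)+\mu(E)$. Each difference $F(t+p)-F(t)$ is the value of $\mu$ on a subset of $E$ of measure $p\,\ell(E)$. Its integral over $t\in[0,1]$ is $p\,\mu(E)$, which proves (6).

Now let $E\subseteq U$, $\ell(U)>0$ and $0<p<1$. Put $e=\ell(E)/\ell(U)$, and choose $s=\pm\min(p,1-p)$ with $s\mu(E)\le0$. Apply (6) to $E$ with proportion $p+s(1-e)$ and to $U\setminus E$ with proportion $p-se$. The union $S\subseteq U$ of the two resulting sets satisfies
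$$
\ell(S)=p\,\ell(U),\qquad\mu(S)\le|\mu(U)|-\min(p,1-p)\,|\mu(E)|.\tag{7}
$$

*Step 2: every $M_w$ is norm bounded.* Suppose that $\mu_n\in M_w$ and $\|\mu_n\|\to\infty$. A weak\* cluster point of $\mu_n/\|\mu_n\|$ vanishes at $N$ and is non-negative on $\mathcal A'$. By (7) with $U=N$ and $p=\alpha$, it is zero. Alaoglu's Theorem then gives $\mu_n(E)/\|\mu_n\|\to0$ for every $E$.

Divide $N$ into $q$ half-open intervals of length at most $\min(\alpha,1-\alpha)$. After passing to a subsequence, one of them, $U$, satisfies $|\mu_n|(U)\ge\|\mu_n\|/q$ for all $n$. Choose $Z\subseteq N\setminus U$ with $\ell(Z)=\alpha-\ell(U)/2$, and put
$$
\nu_n=\frac{\mu_n}{1+|\mu_n(Z)|+|\mu_n(U)|}.
$$
Then $|\nu_n|(U)\to\infty$, while $\nu_n(Z)$ and $\nu_n(U)$ are bounded.

If $D\subseteq U$ has measure $\ell(U)/2$, both $Z\cup D$ and $Z\cup(U\setminus D)$ are feasible, so $\nu_n(D)$ is bounded in $n$. Two disjoint subsets of $U$ of equal measure can be completed to such halves by adding a common set. Hence
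$$
\sup_n|\nu_n(D)-\nu_n(D')|<\infty\quad\text{for disjoint }D,D'\subseteq U\text{ with }\ell(D)=\ell(D').\tag{8}
$$

Divide $U$ into $2^r$ equal half-open intervals, and let $I$ and $I+t$ be two of them. By (8) and the Nikodym Boundedness Theorem, the set functions $D\mapsto\nu_n(D)-\nu_n(D+t)$ on the subsets of $I$ are norm bounded. So both $|\nu_n|(I)-|\nu_n|(I+t)$ and $\nu_n(I)-\nu_n(I+t)$ are bounded in $n$. It follows that, for every such dyadic interval $I$, we have $|\nu_n|(I)\to\infty$ while $\nu_n(I)$ stays bounded.

Take pairwise disjoint dyadic intervals $I_1,I_2,\dots\subseteq U$. By (7) with $p=\frac12$, each $I_k$ splits into sets $D_k,D_k'$ of equal measure with $\inf_n\big(\nu_n(D_k)-\nu_n(D'_k)\big)\le-k$. The bounded additive set functions
$$
J\mapsto\nu_n\Big(\bigcup_{k\in J}D_k\Big)-\nu_n\Big(\bigcup_{k\in J}D'_k\Big)\qquad(J\subseteq\mathbb N)
$$
are then setwise bounded, by (8), but not norm bounded. This contradicts the Nikodym Boundedness Theorem. Thus $\mathcal A'$ is almost Nikodym, and Theorem 10 gives the first assertion.

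*Step 3: irrational $\alpha$.* Suppose a finite balancing system gives positive weight to a set of measure $\alpha$. After deleting $\emptyset$ and $N$ and rescaling, we have $\sum_{i=1}^r\lambda_i\chi_{S_i}=\chi_N$ with $\ell(S_i)=\alpha$ for all $i$. This is a finite linear system in the $\lambda_i$ with integer coefficients, so it has a rational solution $\lambda'$. Integration gives $\alpha\sum_i\lambda'_i=1$, and $\alpha$ is rational. For irrational $\alpha$, therefore, every finite balancing system is supported on $\{\emptyset,N\}$, and (1) holds trivially. ∎

For instance, let $\alpha$ be irrational and give every non-empty feasible coalition the value $1$. This game is non-negative, bounded and balanced, and its core is empty by (6). By Theorem 11, an infinite balancing weight system witnesses the emptiness.
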